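# On the Impossibility of a Myhill-Nerode Theorem for Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Myhill-Nerode theorem and its relatives read the size of a minimal automaton off the Hankel matrix, regardless of how its rows and columns are labelled. We show that no theorem of this kind holds for probabilistic finite automata (PFA). In the first part of the paper we construct two distributions whose Hankel matrices differ only by permutations of rows and columns. One is induced by a PFA. The other is induced by no PFA, and by no finite-dimensional quantum automaton. In contrast, the arrays obtained by cutting strings in two places do determine whether a PFA exists. In the second part we show that no fixed number of cuts determines its size, even approximately. Two distributions of polynomial length can agree at any $k$ cuts, although one needs only $n$ states per position and the other is at $L_1$-distance almost 2 from every PFA with $2^{n^{1-\delta}}$ states. The exponent is optimal up to the arbitrary constant $\delta>0$.

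## 1 Introduction

For several kinds of automata, the least number of states is visible in the Hankel matrix, whose $(u,v)$ entry is the value of the string $uv$. For deterministic automata it is the number of distinct rows. For weighted automata over a field it is the rank (Carlyle and Paz, 1971). For probabilistic deterministic automata (PDFA) it is the number of distinct normalized rows, or *suffix distributions* (Carrasco and Oncina, 1999; Guttman et al., n.d.). None of these criteria depends on which string labels which row or column.

Guttman et al. (n.d., Theorem 2) proposed such a criterion for PFA: $n$ states suffice exactly when all suffix distributions lie in the convex hull of $n$ distributions. The condition is necessary. Their proof of sufficiency, however, assumes that the suffix distributions of the $n$ vertices lie in the hull as well. With this assumption added, the statement is the classical characterization by stable cones (Heller, 1965; Denis and Esposito, 2006), and a stable cone is essentially the automaton itself. This leaves open whether some other property of the suffix distributions characterizes PFA. The issue also arises when hidden Markov models are fitted by factorizing Hankel matrices (Finesso et al., 2010), and for stochastic matrix product states, where good factorizations at different cuts are not guaranteed to be compatible (Temme and Verstraete, 2010).

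We settle the question for all such properties at once. In Section 3 we show that the Hankel matrix, up to relabelling, does not determine whether a PFA exists. This refutes the proposed criterion and every replacement of the same type. We then show that two cuts do determine existence. In Section 4 we show that no fixed number of cuts determines the number of states, even when almost maximal error is allowed, and we find the worst-case gap up to lower order terms in the second exponent.

## 2 Preliminaries and Notation

### 2.1 Probabilistic and Quantum Automata

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty string. A function on $\Sigma^*$ is *$\mathbb R_+$-rational* if it has the form
$$w\mapsto \alpha A_{w_1}\cdots A_{w_{|w|}}\beta ,$$
where the vectors $\alpha,\beta$ and the $n\times n$ matrices $A_\sigma$ are nonnegative. These functions include the indicators of regular languages, and are closed under sums, concatenation products and pointwise products (Berstel and Reutenauer, 2011).

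A distribution has such a representation exactly when it is induced by a PFA with at most $n$ states. To obtain the PFA, delete the useless states and let $z_q\in(0,\infty)$ be the total weight generated from state $q$. Then use the initial, transition and final probabilities $\alpha_qz_q$, $A_\sigma(q,q')z_{q'}/z_q$ and $\beta_q/z_q$. A PDFA is a PFA with one initial state and at most one transition for each state and letter.

A *quantum automaton* induces the function
$$w\mapsto \operatorname{Tr}\big(E\,\Phi_{w_{|w|}}\cdots\Phi_{w_1}(\rho)\big),$$
where $\rho,E$ are positive semidefinite matrices and the $\Phi_\sigma$ are completely positive maps on a finite-dimensional matrix algebra. PFA are the diagonal special case. A map is completely positive exactly when its Choi matrix $\sum_{s,t}e_{st}\otimes\Phi(e_{st})$ is positive semidefinite (Choi, 1975).

### 2.2 Equivalence at $k$ Cuts

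The Hankel matrix of a distribution $D$ is $(D(uv))_{u,v\in\Sigma^*}$. When $D(u\Sigma^*)>0$, the suffix distribution of $u$ is $D_{[u]}(v)=D(uv)/D(u\Sigma^*)$.

**Definition 1.** Distributions $D_0,D_1$ are *$k$-equivalent* if for all $\ell_1,\dots,\ell_{k-1}\ge0$ there are length-preserving permutations $\varphi_0,\dots,\varphi_k$ of $\Sigma^*$ such that
$$D_0(u_0u_1\cdots u_k)=D_1\big(\varphi_0(u_0)\varphi_1(u_1)\cdots\varphi_k(u_k)\big)$$
for all $u_0,u_k\in\Sigma^*$ and all $u_j\in\Sigma^{\ell_j}$, $0<j<k$.

Thus 1-equivalent distributions have the same Hankel matrix up to permutations, and the same suffix distributions up to a renaming of strings. In particular they have the same rank and nonnegative rank, and the same suffix mass in the sense of Guttman et al. Taking $\ell_1=0$ shows that $(k+1)$-equivalence implies $k$-equivalence.

### 2.3 Fixed Length Distributions and Distances

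A function $Q$ on $\Sigma^L$ has *width* at most $S$ if $Q(w)=A_1(w_1)\cdots A_L(w_L)$ for nonnegative matrices with at most $S$ rows and columns, the first being a row and the last a column. The restriction of an $S$-state PFA to $\Sigma^L$ has width at most $S$. Conversely, a distribution of width $S$ is induced by a PFA with at most $S(L+1)$ states.

Width is subadditive. It does not increase under scaling, restricting the letters allowed at a position, or summing out a position. A concatenation of independent strings has at most the largest of their widths.

We write $\|P-Q\|_1=\sum_w|P(w)-Q(w)|$ and $\operatorname{aff}(P,Q)=\sum_w\sqrt{P(w)Q(w)}$. For distributions we have the standard inequalities
$$1-\tfrac12\|P-Q\|_1\le \operatorname{aff}(P,Q)\le 1-\tfrac18\|P-Q\|_1^2. \tag{1}$$

## 3 The Limits of Myhill-Nerode Characterizations

Finite Hankel rank is known to guarantee neither a hidden Markov model (Fox and Rubin, 1968) nor a quantum one (Fanizza et al., 2024). Those examples defeat one particular invariant. The following theorem defeats every invariant.

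**Theorem 1 (One cut does not determine existence).** *There are 1-equivalent distributions $D_0,D_1$ over a finite alphabet such that $D_1$ is induced by a PFA, while $D_0$ is induced by no quantum automaton, and hence by no PFA.*

The suffix distributions of $D_1$ lie in the convex hull of finitely many distributions. The same therefore holds for $D_0$, which is a counterexample to the criterion in the introduction. A second cut changes the answer.

**Theorem 2 (Two cuts determine existence).** *Let $D_0,D_1$ be 2-equivalent, and let $D_1$ have finite Hankel rank. Then $D_0=D_1\circ T$ for a length-preserving map $T$ computed by a deterministic finite transducer. If $D_1$ is induced by an $n$-state PFA, then $D_0$ is induced by a PFA whose size is bounded in terms of $n$ and $|\Sigma|$.*

### 3.1 One Cut

For integers $i,j\ge0$ put
$$f(i,j)=(2^{-i}-2^{-j})(2^{-i}-2^{1-j}).$$
No power of 2 lies strictly between $2^{-j}$ and $2^{1-j}$, so $f\ge0$. Also $f\le2$ and $f(0,0)=0$.

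We will see that $a^ib^j\mapsto3+f(i,j)$ is $\mathbb R_+$-rational. The next lemma says that one constant 3 cannot serve arbitrarily many copies of $f$. Here $f$ is the slack matrix of a polygon with infinitely many sides. Polygons were used to bound semidefinite factorizations by Gouveia et al. (2013) and De las Cuevas et al. (2013).

**Lemma 1.** *There are no matrices $\rho,E\succeq0$ and completely positive maps $\Phi_a,\Phi_b,\Theta$ such that, with $\Phi_{ij}=\Phi_b^j\Phi_a^i$,*
$$3+\sum_{t=1}^r f(i_t,j_t)=\operatorname{Tr}\big(E\,\Phi_{i_rj_r}\Theta\cdots\Theta\,\Phi_{i_1j_1}(\rho)\big) \tag{2}$$
*for all $r\ge1$ and all pairs $(i_t,j_t)$.*

*Proof.* Suppose they exist. Let $J_{ij}$ be the Choi matrix of $\Phi_{ij}$, and consider the convex cone of functions
$$K=\{(i,j)\mapsto\operatorname{Tr}(ZJ_{ij}) : Z\succeq0\}.$$

This cone is closed under pointwise convergence. Indeed, we may take $Z$ supported on the sum $V$ of the ranges of all the $J_{ij}$. Some finite sum $J$ of these matrices is positive definite on $V$. Along a pointwise convergent sequence in $K$, the numbers $\operatorname{Tr}(ZJ)$ are bounded, so the matrices $Z$ have a convergent subsequence.

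Next we show that $f\notin K$. Otherwise $f(i,j)=\operatorname{Tr}(X_iY_j)$, where $X_i\succeq0$ is the Choi matrix of $\Phi_a^i$ and $Y_j=(\mathrm{id}\otimes\Phi_b^j)^*(Z)\succeq0$. Let $\mathcal Y$ be the set of $y\in(0,1)$ for which some $Y\succeq0$ satisfies
$$\operatorname{Tr}(X_iY)=(2^{-i}-y)(2^{-i}-2y)\qquad\text{for all } i\ge0 .$$
These equations are linear in $(Y,1,y,y^2)$, so finitely many of them imply the rest. By the Tarski-Seidenberg theorem, $\mathcal Y$ is a finite union of points and intervals. It contains $2^{-j}$ for every $j\ge1$. It contains nothing else, since any other $y\in(0,1)$ satisfies $y<2^{-i}<2y$ for some $i\ge0$, which makes the right side negative. This is a contradiction.

By the Hahn-Banach theorem in the product topology, there is a finitely supported functional $\Psi(g)=\sum\psi_{ij}\,g(i,j)$ that is nonnegative on $K$ and has $\Psi(f)<0$. Adding a positive multiple of evaluation at $(0,0)$ preserves both properties. After doing so and rescaling, we may assume $\Psi(1)=1$.

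Nonnegativity on $K$ means that $\sum\psi_{ij}J_{ij}\succeq0$. Hence $\sum\psi_{ij}\Phi_{ij}$ is completely positive. Applying $\Psi$ to each of the $r$ pairs in (2) gives $3+r\Psi(f)\ge0$, which is false for large $r$. ■

*Proof (Theorem 1).* Give each pair $(i,j)$ two spellings, both of length $i+j$:
$$\text{hard: } a^ib^j,\qquad\qquad \text{easy: } c^{2t}a^{i-t}b^{j-t},\quad t=\min(i,j).$$
Either spelling determines the pair. We use three *modes* $0,h,1$, and two languages of mode sequences,
$$\mathcal M_0=h^+\cup0^+1^+,\qquad \mathcal M_1=0^*h1^* .$$
The alphabet consists of $a,b,c$ and the 16 separators $[m,m']$ with $m,m'\in\{0,h,1,\bot\}$. A sequence $m_1\cdots m_r\in\mathcal M_s$ and pairs $(i_1,j_1),\dots,(i_r,j_r)$ define the word
$$w=[\bot,m_1]\,w_1\,[m_1,m_2]\,w_2\cdots w_r\,[m_r,\bot].$$
The *field* $w_t$ is the hard spelling of $(i_t,j_t)$ if $m_t=h$, and the easy spelling otherwise. Give this word the weight
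$$20^{-|w|}\Big(3+\sum_{t=1}^r f(i_t,j_t)\Big), \tag{3}$$
and give all other words weight zero. There are 19 letters and $f\le2$, so the total weight is finite. Normalizing defines $D_s$ for $s=0,1$.

*The distribution $D_0$ has no quantum automaton.* Restrict such an automaton to the mode sequences $h^r$. Absorb the outer separators and the scalar factors into $\rho$, $E$ and the maps. The result contradicts Lemma 1.

*The distribution $D_1$ has a PFA.* The sequence $1-2^{-e}=\sum_{t=1}^e2^{-t}$ is $\mathbb R_+$-rational. On the easy spellings, $f$ is given by
$$c^{2t}a^e\mapsto4^{-t}(1-2^{-e})(2-2^{-e}),\qquad c^{2t}b^e\mapsto4^{-t}(1-2^{-e})(1-2^{1-e})\quad(e\ge1).$$
On the hard spellings, $3+f$ is given by
$$a^ib^j\mapsto4^{-i}+2\cdot4^{-j}+3\,(1-2^{-i-j}).$$
All three functions are $\mathbb R_+$-rational by the closure properties. Now consider the automaton that checks the format and nondeterministically selects one field, on which it computes $f$ if the field is easy and $3+f$ if it is hard. Every word in the support of $D_1$ has exactly one hard field. With a factor $1/20$ per letter, this automaton therefore computes (3).

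*The two distributions are 1-equivalent.* For a mode $m$, a sequence $pmq$ belongs to $\mathcal M_s$ exactly when $p$ is a left context and $q$ a right context in the following table.

| $m$ | left, $\mathcal M_0$ | left, $\mathcal M_1$ | right, $\mathcal M_0$ | right, $\mathcal M_1$ |
|---|---|---|---|---|
| $0$ | $0^*$ | $0^*$ | $0^*1^+$ | $0^*h1^*$ |
| $h$ | $h^*$ | $0^*$ | $h^*$ | $1^*$ |
| $1$ | $0^+1^*$ | $0^*h1^*$ | $1^*$ | $1^*$ |

Corresponding languages have equally many words of each length $\ell$, namely $1$ or $\ell$. Fix length-preserving bijections between them. Fix one between $\mathcal M_0$ and $\mathcal M_1$ as well, which is possible since each has $\ell$ words of length $\ell$.

A nonempty proper prefix $u$ of a word in the support of $D_0$ is described by four items: its current mode $m$, a left context of $m$, the pairs in its completed fields, and the text $z$ after its last separator. Define $\varphi_0(u)$ by substituting the matching left context, and rewriting the completed fields and the separators accordingly. This is a length-preserving bijection onto the nonempty proper prefixes for $D_1$. Define $\varphi_1(v)$ symmetrically for a nonempty proper suffix $v$, keeping its current mode and the text $z'$ before its first separator.

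For such $u$ and $v$, the word $uv$ has positive weight exactly when the two current modes agree and $zz'$ is a spelling in that mode. Its weight then depends only on its length and its pairs. All these data are preserved.

On whole words of the support, let both maps use the bijection $\mathcal M_0\to\mathcal M_1$ and keep the pairs. This preserves weights, so the two normalizing constants agree. Let both maps fix $\epsilon$. In either Hankel matrix, a whole word has a nonzero entry only against $\epsilon$, and $\epsilon$ has nonzero entries only against whole words. All remaining rows and columns are zero, and we match them arbitrarily within each length. ■

### 3.2 Two Cuts

*Proof (Theorem 2).* Both Hankel matrices have the same rank $m$. Let $W$ be the set of words of length at most $m$. Each distribution has a real representation $\alpha A_w\beta$ of dimension $m$ in which the vectors $\alpha A_u$, $u\in W$, span $\mathbb R^m$, as do the vectors $A_v\beta$, $v\in W$ (Berstel and Reutenauer, 2011).

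Put $M_w=(D_0(uwv))_{u,v\in W}$. Then $M_w=UA_wV$, with $U$ of full column rank and $V$ of full row rank. Choosing $G$ with $VGU=I$ gives
$$M_{ww'}=M_wGM_{w'}. \tag{4}$$

For each $\ell$, 2-equivalence provides permutations with
$$D_0(uwv)=D_1\big(\varphi_\ell(u)\,\chi(w)\,\psi_\ell(v)\big),\qquad |w|=\ell, \tag{5}$$
where $\chi$ collects the middle permutations for all lengths. The restrictions of $(\varphi_\ell,\psi_\ell)$ to $W$ take at most $(|W|!)^2$ values. Hence two lengths $s<s+t\le(|W|!)^2$ give the same restrictions $(\varphi,\psi)$.

Put $N_w=(D_1(\varphi(u)\,w\,\psi(v)))_{u,v\in W}$. Since $\varphi$ and $\psi$ permute $W$, the argument for (4) gives a matrix $G'$ with $N_{ww'}=N_wG'N_{w'}$. By (5), $M_w=N_{\chi(w)}$ whenever $|w|\in\{s,s+t\}$.

For $x\in\Sigma^s$ and $y\in\Sigma^t$, define $y'\in\Sigma^t$ and $x'\in\Sigma^s$ by $\chi(xy)=y'\chi(x')$. Then $M_{xy}=N_{y'}G'M_{x'}$. Multiplying on the right by $GM_z$ gives
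$$M_{xyz}=N_{y'}G'M_{x'z}\qquad\text{for every }z .$$
Write a word of length at least $s$ as $w=x_0y_1\cdots y_jz$, with $|x_0|=s$, $|y_i|=t$ and $|z|<t$. Applying the rule $(x_{i-1},y_i)\mapsto(y_i',x_i)$ repeatedly yields
$$M_w=N_{y_1'}G'\cdots N_{y_j'}G'M_{x_jz}.$$
By (5) with $\ell=s$, the matrices $M_{x_jz}$ and $N_{\chi(x_j)\psi_s(z)}$ have the same column $\epsilon$. Taking the $(\epsilon,\epsilon)$ entry, we obtain
$$D_0(w)=D_1\big(y_1'\cdots y_j'\,\chi(x_j)\,\psi_s(z)\big).$$
Let $T(w)$ be the word on the right, and put $T(w)=\chi(w)$ when $|w|<s$. A transducer computes $T$ using a buffer of fewer than $s+t$ letters and a final output.

If $D_1$ has an $n$-state PFA, then $m\le n$. Running the PFA on the output of the transducer gives a nonnegative representation of $D_0$, indexed by pairs of a buffer and a state. ■

## 4 Bounds on Approximating Equivalent Distributions

We now ask how many states are needed to approximate a distribution that is equivalent to one of small width. A standard net argument gives an upper bound, using only the rank.

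**Lemma 2.** *Let $D_1$ be a distribution on $\Sigma^L$ of width at most $n$, and let $D_0$ be 1-equivalent to it. For $0<\varepsilon\le1$, some PDFA with at most $(L+1)(3L/\varepsilon)^n$ states is within $L_1$-distance $\varepsilon$ of $D_0$.*

*Proof.* The suffix distributions of $D_0$ after prefixes of length $t$ lie in the unit ball of a subspace of $\ell_1$ of dimension at most $n$. By comparing volumes, a maximal $\varepsilon/L$-separated subset of them has at most $(1+2L/\varepsilon)^n$ elements. Take these as the states at level $t$.

A state $Q$ emits its first letter $\sigma$ according to $Q$, and moves to a state of the next level within $\varepsilon/L$ of $Q_{[\sigma]}$. The automaton stops at level $L$. By backward induction, the distribution generated from a state $Q$ at level $t$ is within $(L-t)\varepsilon/L$ of $Q$. ■

For polynomial $L$ and constant $\varepsilon$ this bound is $2^{O(n\log n)}$. It can hardly be improved, even if we allow nondeterminism, any fixed number of cuts, and almost maximal error.

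**Theorem 3 (No fixed number of cuts determines size).** *Fix $k\ge1$ and $\delta\in(0,1)$. For all large $n$ there are $L\le n^{O(1)}$ and $k$-equivalent distributions $D_0,D_1$ on $\{0,1,\#\}^L$ such that:*

1. *$D_1$ has width at most $n$, and so is induced by a PFA with $n^{O(1)}$ states.*
2. *Every distribution $\widehat D$ induced by a PFA with at most $2^{n^{1-\delta}}$ states satisfies $\|D_0-\widehat D\|_1\ge2-2^{-n}$.*

The closest earlier results concern nondeterministic automata. Adorna (2002) showed that three-party protocols give better lower bounds for them than two-party protocols. Hromkovič et al. (2009) showed that multiparty protocols can still fall exponentially short. Those results concern particular complexity measures and exact recognition. Theorem 3 applies to every measure invariant under $k$-equivalence, and to approximation.

### 4.1 A Distribution Far from Small Width

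All implied constants may depend on $k$ and $\delta$. Let $d$ be large, fix an even integer $p\ge48/\delta$, and put
$$r=pk,\qquad \Delta=d^{1-\delta/2},\qquad \eta=d^{-r}.$$

Choose $\Gamma\in\{\pm1\}^{d\times d}$ such that, for every $s$, all its $s\times s$ submatrices have operator norm at most $C_0\sqrt{s\ln d}$, where $C_0\ge1$ is an absolute constant. Such a matrix exists. A random $s\times s$ sign matrix has norm $O(\sqrt s+\tau)$ with probability at least $1-2e^{-\tau^2}$ (Vershynin, 2018, Theorem 4.4.5), and we may take $\tau^2=4s\ln d$ and a union bound over $s$ and the at most $d^{2s}$ submatrices.

Put $\Lambda=C_0\sqrt{d\ln d}$. For $x=(x^1,\dots,x^p)\in(\mathbb R^d)^p$ and $X^j=\operatorname{diag}(x^j)$, define
$$g(x)=\frac{\mathbf 1^{\top}X^1\,\Gamma X^2\,\Gamma\cdots\Gamma X^p\,\mathbf 1}{d\,\Lambda^{p-1}} .$$
This is the Forrelation form of Aaronson and Ambainis (2015), with $\Gamma$ replacing the Hadamard matrix. Its numerator is a signed sum of $d^p$ distinct multilinear monomials, and $\|\Gamma\|\le\Lambda$. So for uniform $x\in\{\pm1\}^{pd}$, the function $g$ takes at most $2d^p+1$ values, and
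$$|g|\le1,\qquad \mathbb E g=0,\qquad \mathbb Eg^2=d^{p-2}\Lambda^{2-2p}=d^{-1-o(1)}. \tag{6}$$
Define a distribution on $(\{\pm1\}^{pd})^r$ by
$$P(x_1,\dots,x_r)=2^{-pdr}\big(1+\eta\, g(x_1)\cdots g(x_r)\big).$$
The following lemma is proved in Appendix A.

**Lemma 3.** *For large $d$, every distribution $Q$ on $\{\pm1\}^{pdr}$ of width at most $e^{\Delta/32}$ satisfies $\|P-Q\|_1\ge d^{-3r}$.*

### 4.2 Lower Bound for PFA Approximation

As in Theorem 1, each $x_i$ will have a hard and an easy spelling. The choice between them is made by the secret sharing scheme of Shamir (1979), so that any $k$ fields look alike in the two distributions.

*Proof (Theorem 3).* Identify signs with bits. Let $v_1,\dots,v_J$ be the values of $g$, and number the $N_j$ preimages of $v_j$ from $0$ to $N_j-1$. Both spellings of $x\in\{\pm1\}^{pd}$ have length $J(pd+1)$.

- The *hard* spelling is $x$ followed by zeros.
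- The *easy* spelling has $J$ slots of $pd+1$ bits. If $g(x)=v_j$, then slot $j$ contains a 1 followed by the number of $x$ in binary. All other slots are zero.

Let $q$ be the least prime with $q\ge r$. A *block* has $r$ fields, and is generated from $(x_1,\dots,x_r)\sim P$ and an independent random polynomial $\pi$ over $\mathbb F_q$. Field $i$ contains a header, the *tag* $\pi(i)$ in binary, and a spelling of $x_i$. The spelling is hard if the tag is zero, and easy otherwise.

- In $D_0$, the polynomial $\pi$ is uniform among those of degree less than $k$, including zero.
- In $D_1$, it is uniform among the monic polynomials of degree $k$.

A string consists of $R=d^{7r}$ independent blocks. The header of a field is $\#$ followed by the serial number of that field in the string. Serial numbers and tags have fixed numbers of digits, so all strings have the same length $L=d^{O(1)}$. Call a string *well formed* if it has this format, with arbitrary tags in $\mathbb F_q$.

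*Equivalence.* Fix $\ell_1,\dots,\ell_{k-1}$. Only decompositions of total length $L$ matter, and for these the offset $t=|u_0|$ determines all the cuts. In each block at most $k$ fields have a cut in their interior. For each $t$ and each block, choose a monic polynomial $\omega$ of degree $k$ that vanishes at the indices of those fields.

In field $i$ of the block, add $\omega(i)$ to the tag and respell $x_i$ as the new tag requires. This permutes the well formed strings. It carries $D_0$ to $D_1$, because $\pi\mapsto\pi+\omega$ is a bijection between the two sets of polynomials. It changes no field that is cut, so it acts on each $u_j$ separately.

It remains to remove the dependence on $t$. The outer pieces determine $t$ by their lengths. For an inner piece, let $F_{j,t}$ be the set of its possible contents in well formed strings at offset $t$. Our map permutes $F_{j,t}$, and is the identity there unless the piece contains a whole field. In that case the header determines $t$, so $F_{j,t}$ is disjoint from every other $F_{j,t'}$. The maps for different $t$ therefore combine into one permutation $\varphi_j$, which we extend by the identity. For each $t$, the resulting permutation of $\Sigma^L$ carries $D_0$ to $D_1$, as Definition 1 requires.

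*The width of $D_1$.* It suffices to treat one block and one of the $q^k$ monic polynomials. Such a polynomial has $z\le k$ roots among $1,\dots,r$, so there are $z$ hard fields. Let $I$ be the indicator of the well formed blocks with these tags. It has constant width: in an easy field one need only remember whether a slot has been used, and compare the contents of slot $j$ with $N_j$ digit by digit.

We write $F=I\cdot\eta\prod_i g(x_i)$ as a sum over signed paths through $O(d)$ states per position.

- In a hard field, a path selects one monomial of $g$. It stores the current coordinate index, and picks up the relevant signs of $x_i$ and entries of $\Gamma$. The absolute path weights sum to $\kappa=d^{p-1}\Lambda^{1-p}\le d^p$.
- In an easy field, a path entering the used slot $j$ splits into two, with weights $(1+v_j)/2$ and $-(1-v_j)/2$. These sum to $v_j$, and their absolute values sum to 1.

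The sum of the absolute path weights over the block is thus $\eta\kappa^zI$, where $\eta\kappa^z\le1$. Record the sign of the path in the state and keep only the positive paths. This gives a nonnegative representation of $(\eta\kappa^zI+F)/2$ of width $O(d)$. Hence
$$I+F=(1-\eta\kappa^z)I+(\eta\kappa^zI+F)$$
also has width $O(d)$, and it is proportional to the law of the block given $\pi$. So $D_1$ has width at most $Cd$ for a constant $C$. Take $d=\lfloor n/C\rfloor$.

*The distance of $D_0$ from small PFA.* Let $S=2^{n^{1-\delta}}$, which is at most $e^{\Delta/32}$ for large $n$. Let $B$ be the law of any one block of $D_0$, and let $Q$ be a distribution of width at most $S$ on strings of the same length.

Let $\mathcal E$ be the set of well formed blocks whose tags are all zero. Then $B(\mathcal E)=q^{-k}$, and $B(\cdot\mid\mathcal E)$ is $P$ with fixed letters inserted. The set $\mathcal E$ restricts each position separately, so if $Q(\mathcal E)>0$ then $Q(\cdot\mid\mathcal E)$ has width at most $S$. By Lemma 3,
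$$d^{-3r}\le\|B(\cdot\mid\mathcal E)-Q(\cdot\mid\mathcal E)\|_1\le2q^k\|B-Q\|_1 .$$
Thus $\|B-Q\|_1\ge\xi:=d^{-3r}/(2q^k)$. This also holds when $Q(\mathcal E)=0$.

Now let $\widehat D$ be induced by a PFA with at most $S$ states. We may assume $\widehat D(\Sigma^L)>0$. Conditioning on $\Sigma^L$ gives a distribution of width at most $S$, and can only increase the affinity with $D_0$. Under this distribution, the law of each block given the earlier ones again has width at most $S$. Summing over the blocks from last to first and using (1), we get
$$\operatorname{aff}(D_0,\widehat D)\le(1-\xi^2/8)^R\le\exp\big(-d^{\,r}/(32q^{2k})\big)\le2^{-n-1}$$
for large $n$. The first inequality in (1) completes the proof. ■

## 5 Discussion and Conclusion

Guttman et al. (n.d.) observed that their lower bound ignores the recursive structure of suffix distributions, and suggested that using it might give more. Our results show that this structure is indispensable. A lower bound that is invariant under relabelling the Hankel matrix, such as nonnegative rank or suffix mass, takes the same value on $D_0$ and $D_1$. By Theorem 1 it is therefore finite on a distribution that has no PFA. By Theorem 3 it can be exponentially too small for approximation, even if it examines any fixed number of cuts together.

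Two quantitative questions remain. The proof of Theorem 2 gives a triply exponential bound on the number of states, and we do not know the true order. Theorem 3 keeps $k$ fixed, and we do not know how fast $k$ must grow with $L$ before $k$-equivalence preserves approximability by PFA of polynomial size.

## A Proof of Lemma 3

We condition on intermediate states to obtain independent pieces, as is usual for small-space sources (Kamp et al., 2011). Sampling lower bounds for such sources, and their amplification by repetition, were studied by Chattopadhyay et al. (2022).

We first bound $g$ on vectors of small norm. Let $\mu^1,\dots,\mu^p\in[-1,1]^d$ satisfy $\|\mu^j\|_2^2\le\Delta$, and put $\theta=d^{-\delta/8}$. At most $\Delta/\theta^2=d\theta^2$ entries of each vector exceed $\theta$ in absolute value. Splitting two consecutive diagonal matrices into their large and small entries gives
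$$\|\operatorname{diag}(\mu^j)\,\Gamma\operatorname{diag}(\mu^{j+1})\|\le C_0\sqrt{d\theta^2\ln d}+2\theta\Lambda=3\theta\Lambda .$$
Use this for $j=1,3,\dots,p-1$, and bound the other copies of $\Gamma$ by $\Lambda$. Since $p\ge48/\delta$,
$$|g(\mu^1,\dots,\mu^p)|\le(3\theta)^{p/2}=O(d^{-3}). \tag{7}$$

Let $Q$ have width $S\le e^{\Delta/32}$, and put $\varepsilon=\|P-Q\|_1$. Divide the string into $pr$ segments of length $d$. Expanding the matrix product at the segment boundaries writes $Q$ as a mixture of distributions under which the segments are independent. The law of a segment depends only on its two boundary indices, so at most $S^2$ laws occur for each segment.

Call such a law *bad* if its mean $\mu$ has $\|\mu\|_2^2>\Delta$, and associate with it the set
$$A_\mu=\{y\in\{\pm1\}^d:\langle y,\mu\rangle\ge\|\mu\|_2^2/2\}.$$
By Hoeffding's inequality, $A_\mu$ has uniform measure at most $e^{-\Delta/8}$. Under the bad law, $\langle y,\mu\rangle$ has mean $\|\mu\|_2^2\ge1$ and is at most $d$, so $A_\mu$ has probability at least $1/(2d)$.

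Let $\mathcal A$ be the event that some segment lies in a set associated with one of its bad laws. Since $P$ is at most twice the uniform distribution,
$$P(\mathcal A)\le2prS^2e^{-\Delta/8}\le2pr\,e^{-\Delta/16}.$$
The mixture components having a bad factor therefore have total weight at most
$$2d\,Q(\mathcal A)\le2d\big(\varepsilon+2pr\,e^{-\Delta/16}\big).$$

Finally, let $G=g(x_1)\cdots g(x_r)$. It is bounded by 1 in absolute value and is linear in each segment. Its expectation under a component is thus its value at the segment means. By (7), this is $O(d^{-3r})$ when no factor is bad. On the other hand, (6) gives $\mathbb E_PG=\eta(\mathbb Eg^2)^r=d^{-2r-o(1)}$. Hence
$$d^{-2r-o(1)}\le\varepsilon+\mathbb E_QG\le\varepsilon+O(d^{-3r})+2d\big(\varepsilon+2pr\,e^{-\Delta/16}\big).$$
It follows that $\varepsilon\ge d^{-2r-1-o(1)}$. Since $r\ge2$, this exceeds $d^{-3r}$ for large $d$. ■
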